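\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Paid Exploration in Linear Bandits with Curved Action Sets\\ and its Implications for Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much exploration a platform can buy from myopic users of a linear bandit on a sphere or a centred ellipsoid, in any fixed dimension. For $-1<\gamma<1/2$, spending $n^\gamma$ between rounds $n$ and $2n$ makes the minimum eigenvalue of the design matrix grow as $n^{(1+\gamma)/3}$ and gives regret $n^{(2-\gamma)/3}$, up to logarithms. For almost every parameter, no anytime policy improves either exponent. In particular, any positive lifetime budget buys regret $\tilde O(n^{2/3})$, and per-round payments of order $t^{-2}$ mark the threshold for learning. We give two applications. First, every anytime policy with $O(\sqrt n)$ regret pays $\Omega(\sqrt n)$. This is a gap-independent compensation lower bound for infinitely many arms, which \citet{wang21} left as an open problem, and it holds on fixed instances. Second, the bound fails on the same instances when the horizon is known: regret $O(\sqrt n)$ is then attainable with a total payment of $\tilde O(n^{-1/2})$.
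\end{abstract}

\section{INTRODUCTION}
On many platforms it is the users who choose the actions. Each user takes the action that looks best on the public data, and a platform that wants another action tried has to pay the difference. For linear bandits, \citet{wang21} showed that paying users to follow LinUCB gives regret and total compensation $\tilde O(\sqrt n)$ after $n$ rounds. Their lower bound on compensation is $\Omega(\log n)$ and concerns finitely many arms. They left open whether $\Omega(\sqrt n)$ is necessary with infinitely many arms. Behind this lies a broader question: what regret can a given level of spending buy?

Our starting point is the work of \citet{banerjee22}. They show that on a curved action set, $O(\sqrt n)$ regret forces the minimum eigenvalue of the expected design matrix to be $\Omega(\sqrt n)$. This replaces the logarithmic growth found for finite sets by \citet{ls17}. Their idea is that the least eigenvector is nearly orthogonal to the optimal action, so moving the parameter along it changes the optimal action while being hard to detect.

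Exploration that is forced need not be paid for, however. On a curved set the favourite action moves whenever the estimate moves, and this movement supplies information for free. We measure this effect by following the least eigenvector through time. We show that $m$ rounds of perturbations of size $\eps$ raise the minimum eigenvalue to about $(m\eps)^{2/3}$, although their direct contribution is only $m\eps^2$. We also show that no anytime payment scheme achieves a better exponent. Together with the eigenvalue argument of \citet{banerjee22}, this gives the whole frontier between payments and regret. We then use these results to answer the question of \citet{wang21}. On fixed instances the answer depends on whether the platform knows the horizon.

\textbf{Related work.} \citet{frazier14} characterize the trade-off between payments and reward for discounted Bayesian bandits with independent arms. \citet{wh18} prove logarithmic compensation bounds for finitely many arms, and \citet{chak25} study Lipschitz bandits. \citet{chen18} obtain bounded payments when the users have sufficiently diverse preferences, whereas our users are identical. \citet{at20} consider adversarial contexts and also ask for lower bounds on the payments needed for a given regret.

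\citet{ss25} incentivize exploration on the unit ball by withholding information. The observation that curvature amplifies a weak exploratory signal appears in their work. In our model all data are public, so the platform cannot choose the signal on which users act. Incomplete learning by greedy least squares goes back to \citet{lr82}. Analyses of the usual remedies \citep{rt10,dbz14,kz14} count the exploration that the algorithm enforces. Applied here, that accounting turns spending $n^\gamma$, $0<\gamma\le1/2$, into regret $n^{1-\gamma}$, and it gives nothing for a finite budget. \citet{guclu26} relate eigenvalue growth to regret on the sphere for a learner who chooses the actions. Our analysis of ridge regression under a Gaussian prior follows \citet{sternby77} and \citet{kumar90}.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda(V)$ for the minimum eigenvalue of $V$. A least eigenvector is a unit eigenvector for $\lambda(V)$, chosen measurably. The unit sphere and ball are $\mathcal S^{d-1}$ and $\mathcal B^d$. Positive constants $c,C$ may change from line to line, and $\tilde O$ hides powers of $\log n$.

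\textbf{Problem setting.} We use the model of \citet{wang21} in which the platform and the users see the same features. Let $d\ge2$ and $\mathcal S^{d-1}\subseteq\cX\subseteq\mathcal B^d$. The action $A_t\in\cX$ yields $Y_t=\ip{A_t}{\theta}+\eta_t$, where $\theta\ne0$ is unknown and the $\eta_t$ are independent standard Gaussians. For a fixed regularizer $V_0\succ0$, the users form the ridge estimate $\mu_t$:
\[
V_t=V_0+\sum_{j\le t}A_jA_j^\top,\qquad \mu_t=V_t^{-1}\sum_{j\le t}A_jY_j,\qquad \lambda_t=\lambda(V_t).
\]
An unpaid user in round $t+1$ plays $g_t=\mu_t/\|\mu_t\|$, or a fixed unit vector if $\mu_t=0$. The platform may induce any $A_{t+1}\in\cX$ by paying
\[
\pi_{t+1}=\max_{x\in\cX}\ip{x}{\mu_t}-\ip{A_{t+1}}{\mu_t}.
\]
Every scheme of nonnegative subsidies that induces this action pays at least as much. A policy is a possibly randomized rule for choosing $A_{t+1}$ from the history. It is \emph{anytime} if one rule is used for all horizons. The total compensation and the regret are
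\[
\Pi_n=\sum_{t\le n}\pi_t,\qquad R_n=\sum_{t\le n}\big(\|\theta\|-\ip{A_t}{\theta}\big).
\]
We write $\Pp_\theta,\E_\theta$ when the parameter is $\theta$. With $\bar\theta=\theta/\|\theta\|$ and $u_t=A_{t+1}-g_t$, curvature gives
\begin{equation}\label{eq:curv}
\pi_{t+1}\ge\tfrac12\|\mu_t\|\,\|u_t\|^2,\qquad \|\theta\|-\ip{A_t}{\theta}\ge\tfrac12\|\theta\|\,\|A_t-\bar\theta\|^2,
\end{equation}
with equality for actions on the sphere.

\section{MAIN RESULT}
We measure spending in a way that also distinguishes between summable payment schedules.

\begin{definition}[Spending rate]
A trajectory spends at rate $\gamma\in\R$ if $\Pi_{2n}-\Pi_n=O(n^\gamma)$. The implied constant may depend on the trajectory.
\end{definition}

\textbf{Examples of spending rates.} For $\gamma>0$ the condition is equivalent to $\Pi_n=O(n^\gamma)$. A finite lifetime budget implies rate $0$. Payments $\pi_t=O(t^{-\alpha})$ imply rate $1-\alpha$.

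Our policy pushes each user slightly along the least eigenvector.

\begin{algorithm}[h]
\caption{A nudge with cap $b\in(0,1]$ in round $t+1$}\label{alg:nudge}
\begin{algorithmic}[1]
\STATE Let $e$ be a least eigenvector of $V_t$ with $\ip{e}{g_t}\ge0$, and let $\eps_t=\sqrt{b/(1+\|\mu_t\|)}$.
\STATE Induce $A_{t+1}=(g_t+\eps_te)/\|g_t+\eps_te\|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
\textup{(a)} Fix an anytime policy and $\gamma<1/2$. For Lebesgue-almost every $\theta$, the following holds $\Pp_\theta$-almost surely on the event that the trajectory spends at rate $\gamma$. If $\gamma\ge-1$, then
\[
\liminf_{n\to\infty}\frac{\log\lambda_n}{\log n}\le\frac{1+\gamma}{3}
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\log(1+R_n)}{\log n}\ge\frac{2-\gamma}{3}.
\]
If $\gamma<-1$, then $\sup_n\lambda_n<\infty$ and $\limsup_nR_n/n>0$.

\textup{(b)} Let $(b_t)$ be nonincreasing with $0<b_t\le t^{-1/2}$, and nudge with cap $b_t$ in every round $t$. Then $\pi_t\le b_t$ surely. For every compact $\Theta\subset\R^d\setminus\{0\}$ there are $c,C>0$ such that, for all $\theta\in\Theta$ and $n\ge3$,
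\[
\Pp_\theta\Big(\lambda_n\ge \frac{c\,(n^2b_n)^{1/3}}{\log^3n}\Big)\ge1-n^{-2},
\qquad
\E_\theta R_n\le C\log^4n\sum_{t\le n}(t^2b_t)^{-1/3}.
\]
In particular, for $-1<\gamma\le1/2$, the caps $b_t=t^{\gamma-1}$ spend at rate $\gamma$ and give $\E_\theta R_n=\tilde O(n^{(2-\gamma)/3})$.
\end{theorem}

The constants in (b) depend only on $d$, $V_0$ and $\Theta$, and the policy does not use $\Theta$. Part (a) also bounds expectations. If $\E_\theta\Pi_n=O(n^\gamma)$ with $0\le\gamma<1/2$ and $\E_\theta R_n=O(n^\beta)$ on a set of positive measure, then Markov's inequality and the Borel--Cantelli lemma along powers of two give $\gamma+3\beta\ge2$. Taking $b_t=c/(t\log^2(t+2))$ in (b) and $\gamma=0$ in (a) gives the following case.

\begin{corollary}
With any positive finite lifetime budget, one anytime policy has $\E_\theta R_n=O(n^{2/3}\log^5n)$ for every $\theta\neq0$. No anytime policy with a finite budget improves the exponent $2/3$ on a set of positive measure.
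\end{corollary}

\textbf{Comparison with \citet{banerjee22}.} Their theorem says how much a low-regret learner must explore. Theorem~\ref{thm:main} says how far the learner must depart from greedy play to obtain that exploration. For $0<\gamma<1/2$, the eigenvalue $n^{(1+\gamma)/3}$ is polynomially larger than the total squared departure $n^\gamma$, so nearly all of the information comes free. The two exponents meet at their rate $\sqrt n$.

\textbf{Comparison with \citet{wang21}.} Their upper bound is the endpoint $\gamma=1/2$ of (b). Part (a) shows that the payment exponent cannot be lowered without raising the regret exponent. Section~\ref{sec:sqrt} sharpens this to $\Omega(\sqrt n)$.

\textbf{Dependence on dimension.} The exponents are the same for every $d\ge2$. We do not track the dependence of the constants on $d$.

\subsection{Key Technique: Overview}
This subsection is informal. The proofs are in Appendices~\ref{app:forced}--\ref{app:upper}.

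Let $e$ be a least eigenvector of $V_n$. If the regret is at most $r$, curvature forces $|\ip e\theta|\lesssim\sqrt{r/n}$. The data determine $\ip e\theta$ only to within $\lambda_n^{-1/2}$, so $\lambda_n\gtrsim n/r$. This is the argument of \citet{banerjee22}, and it reduces the regret lower bound to an upper bound on $\lambda_n$.

Now suppose that $\lambda_t\approx s$. Let $y_t=\ip e{g_t}$, and let $\eps$ be the paid displacement along $e$. If the eigenvectors stood still, we would have
\[
\lambda_{t+1}-\lambda_t\approx(y_t+\eps)^2,\qquad y_{t+1}-y_t\approx(y_t+\eps)\,\xi_{t+1}/s,
\]
with standard Gaussian $\xi_{t+1}$. For $\eps=0$ this is a multiplicative random walk, which collapses towards zero on the time scale $s^2$. Payments make $\E|y_t|$ grow by about $\eps/s^2$ per round. The eigenvalue can double once $|y_t|$ reaches $s^{-1/2}$, and this takes about $s^{3/2}/\eps$ rounds. Setting this time equal to $n$, with $\eps^2=n^{\gamma-1}$, gives $s=n^{(1+\gamma)/3}$.

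The difficulty is that the eigenvectors move. A platform that keeps two eigenvalues close can rotate them abruptly. For the lower bound we therefore replace $y_t^2$ by
\[
f_t=\frac{\lambda(V_t+N\mu_t\mu_t^\top)-\lambda(V_t)}{N},\qquad N\asymp s^2,
\]
which measures what would be learned by repeating the current greedy action. For every $p<1/2$, a regularized version of $f_t^p$ is a supermartingale up to a term charged to payments. No eigenvalue gap is needed. For the upper bound we replace $y_t$ by a soft spectral projection of $\mu_t$ onto the poorly explored directions.

\section{MORE GENERAL ACTION SPACES}
\subsection{Ellipsoids}
Suppose that $M\mathcal S^{d-1}\subseteq\cX\subseteq M\mathcal B^d$ for an invertible $M$. Replace $x$, $\theta$ and $V_0$ by $M^{-1}x$, $M^\top\theta$ and $M^{-1}V_0M^{-\top}$. Then $\mu_t$ becomes $M^\top\mu_t$, payments and regret are unchanged, and $\lambda_t$ changes by a bounded factor. Since $V_0$ is arbitrary, all our results hold for centred ellipsoids, with the algorithms run in the new coordinates.

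\subsection{Locally Ellipsoidal Sets}
The lower bounds need curvature only near the optimum. Let $\cX\subseteq\mathcal B^d$ be compact and contain a relatively open set $O\subseteq\mathcal S^{d-1}$. Keep the definition $g_t=\mu_t/\|\mu_t\|$. The proofs of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:sqrt} use the first inequality in \eqref{eq:curv} only for large $t$, on the event $\mu_t\to\theta$. If $\bar\theta\in O$, then $g_t\in O$ for such $t$. Both results therefore hold for parameters with $\bar\theta\in O$.

\section{APPLICATIONS}
We now turn to the question of \citet{wang21}, first for anytime policies and then for a known horizon.

\subsection{The Compensation Needed for Square-Root Regret}\label{sec:sqrt}
At the endpoint of the frontier our method loses no $n^{o(1)}$ factor, and the bound holds at every large $n$.

\begin{theorem}\label{thm:sqrt}
Let $\Theta\subset\R^d\setminus\{0\}$ be compact with positive Lebesgue measure. If an anytime policy satisfies $\int_\Theta\E_\theta R_n\,d\theta=O(\sqrt n)$, then there are $c>0$ and $n_0$ such that
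\[
\int_\Theta\E_\theta\Pi_n\,d\theta\ge c\sqrt n\qquad\text{for all }n\ge n_0.
\]
Consequently, for any anytime policy, the parameters with $\E_\theta R_n=O(\sqrt n)$ and $\E_\theta\Pi_n=o(\sqrt n)$ form a null set.
\end{theorem}

The set $\Theta$ may be arbitrarily small and does not depend on $n$. The cost is thus incurred at typical instances.

\subsection{Exploration on a Vanishing Budget}
A platform that knows $n$ can afford $\sqrt n$ rounds at each of several poor actions. The users will play these actions unpaid if the platform opens up one direction at a time.

\subsubsection{Algorithm and its Regret Bound}
Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $V_0$, let $E_j=\mathrm{span}(e_1,\dots,e_j)$, and break the tie at $\mu_t=0$ in favour of $e_1$. Set $m=\lceil\sqrt n\rceil$ and $b=(\log^{15}n)/n$. We take $n$ large enough that $b\le1$ and $2dm\le n$.

\begin{algorithm}[h]
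\caption{One direction at a time}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Pay nothing for $m$ rounds.
\FOR{$j=2,\dots,d$}
\STATE Nudge with cap $b$ for $m$ rounds, using the restriction of $V_t$ to $E_j$.
\STATE Pay nothing for $m$ rounds.
\ENDFOR
\STATE Pay nothing in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
Algorithm~\ref{alg:stage} has $\Pi_n\le2d\,n^{-1/2}\log^{15}n$ surely. For every compact $\Theta$ that avoids the hyperplanes $e_1^\perp,\dots,e_d^\perp$,
\[
\sup_{\theta\in\Theta}\E_\theta R_n=O(\sqrt n\log n)\qquad\text{and}\qquad\int_\Theta\E_\theta R_n\,d\theta=O(\sqrt n).
\]
\end{theorem}

Theorems~\ref{thm:sqrt} and~\ref{thm:known} can be applied to the same $\Theta$ with the same regret guarantee. A doubling trick does not convert Algorithm~\ref{alg:stage} into an anytime policy, because the platform cannot make the users forget their data.

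\section{CONCLUSION}
On spheres and centred ellipsoids, the optimal spending and regret exponents of anytime policies satisfy $\gamma+3\beta=2$. Square-root regret requires square-root compensation when it must hold at all times, and only vanishing compensation at a known horizon. We have not determined the logarithmic factors, the dependence on $d$, or whether learning is possible at exactly $\gamma=-1$. It would also be interesting to extend the frontier to general smooth convex bodies.

\appendix
\section{LOW REGRET FORCES EXPLORATION}\label{app:forced}
Let $\Pp,\E$ refer to the joint law obtained by drawing $\theta\sim\mathcal N(0,V_0^{-1})$. By Fubini's theorem, a $\Pp$-almost sure statement holds $\Pp_\theta$-almost surely for Lebesgue-almost every $\theta$. Let $\cF_t$ be generated by the policy's random seed and the first $t$ rounds, so that $A_{t+1}$ is $\cF_t$-measurable. Put
\[
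\Sigma_t=V_t^{-1},\qquad q_t=A_{t+1}^\top\Sigma_tA_{t+1},\qquad k_t=\Sigma_tA_{t+1}/\sqrt{1+q_t}.
\]
Given $\cF_t$, the law of $\theta$ is $\mathcal N(\mu_t,\Sigma_t)$, and $\xi_{t+1}=(Y_{t+1}-\ip{A_{t+1}}{\mu_t})/\sqrt{1+q_t}$ is standard Gaussian. The updates are
\begin{equation}\label{eq:update}
\mu_{t+1}=\mu_t+k_t\xi_{t+1},\qquad\Sigma_{t+1}=\Sigma_t-k_tk_t^\top .
\end{equation}
We will repeatedly use the bounds
\begin{equation}\label{eq:basic}
\sum_{j\ge t}\|k_j\|^2\le\frac d{\lambda_t},\qquad \E\big[\|\mu_t-\theta\|^2\mid\cF_t\big]\le\frac d{\lambda_t},\qquad \|g_t-\bar\theta\|\le\frac{2\|\mu_t-\theta\|}{\|\theta\|}.
\end{equation}
The martingale $\mu_t$ converges almost surely. By \eqref{eq:basic} and Fatou's lemma, its limit equals $\theta$ almost surely on $\{\lambda_t\to\infty\}$.

The next lemma is the argument of \citet{banerjee22} in the averaged form that we need.

\begin{lemma}\label{lem:forced}
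Let $\Theta\subset\R^d\setminus\{0\}$ be compact. There is $C$ such that, for every policy and all $n,r\ge1$ and $x>0$, we have $\lambda_n\le Cr$ on $\{\theta\in\Theta,\,R_n\le r\}$, and
\[
\Pp(\theta\in\Theta,\ R_n\le r,\ \lambda_n\le x)\le C\sqrt{xr/n}.
\]
\end{lemma}
\begin{proof}
On $\{\theta\in\Theta,\,R_n\le r\}$, \eqref{eq:curv} gives $\sum_{t\le n}\|A_t-\bar\theta\|^2\le Cr$. Evaluating $V_n$ on a unit vector orthogonal to $\theta$ gives $\lambda_n\le\|V_0\|+Cr$. For a least eigenvector $e$ of $V_n$, it follows that
\[
n\ip e{\bar\theta}^2\le2\sum_{t\le n}\ip e{A_t}^2+2\sum_{t\le n}\|A_t-\bar\theta\|^2\le2\lambda_n+Cr\le Cr.
\]
Thus $|\ip e\theta|\le C\sqrt{r/n}$. Given $\cF_n$, the variable $\ip e\theta$ is Gaussian with variance $1/\lambda_n$, so its density is at most $\sqrt x$ when $\lambda_n\le x$.
\end{proof}

\section{UNDERPAID USERS STOP EXPLORING (PROOF OF THEOREM~\ref{thm:main}(a))}\label{app:lower}
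Section~\ref{sec:step} bounds the change of the potential in one round. Section~\ref{sec:stall} deduces that the minimum eigenvalue stalls with constant probability, and Section~\ref{sec:finish} turns this into an almost sure statement.

For $N>0$ define
\[
F_N(V,x)=\frac{\lambda(V+Nxx^\top)-\lambda(V)}N=\min_{\|v\|=1}\Big\{\frac{v^\top Vv-\lambda(V)}N+\ip vx^2\Big\}.
\]
Let $D_t=F_1(V_t,g_t)$ be the gain from one greedy round, and let $\Delta_t=\lambda_{t+1}-\lambda_t=F_1(V_t,A_{t+1})$ be the actual gain. The function $\sqrt{F_1(V,\cdot)}$ is a minimum of $1$-Lipschitz functions, so
\begin{equation}\label{eq:lip}
\big|\sqrt{\Delta_t}-\sqrt{D_t}\big|\le\|u_t\|.
\end{equation}

\subsection{One Round}\label{sec:step}
Fix $p\in(0,1/2)$ and $Q\ge1$, and put $\nu=1/(64Q^3)$. For a level $s$, let $N=\nu s^2$ and $f_t=F_N(V_t,\mu_t)$. Call time $t$ \emph{regular} if $s\le\lambda_t\le4s$ and $1/(2Q)\le\|\mu_t\|\le2Q$.

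\begin{lemma}\label{lem:step}
There are $\kappa_0,K>0$, depending only on $p,Q$, such that the following hold at every regular time $t$, provided $s$ is large enough in terms of $p,Q$.
\begin{enumerate}
\item[(i)] $f_t\le\|\mu_t\|^2D_t$.
\item[(ii)] There is an $\cF_t$-measurable $\vartheta_t\in[0,8Q/(\nu s)]$ such that, if $\xi_{t+1}$ is given the conditional law $\mathcal N(-\vartheta_t,1)$, then the conditional mean of $f_{t+1}$ is at most $f_t+(27\|u_t\|^2-D_t/2)/N$.
\item[(iii)] For every $\delta>0$, with $G=f_t+\delta$,
\[
\E[(f_{t+1}+\delta)^p\mid\cF_t]\le G^p+\frac{G^{p-1}}{s^2}\big(K(\|u_t\|^2+\delta)-\kappa_0D_t\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $t$ and write $A=A_{t+1}$, $\xi=\xi_{t+1}$, $m=\|\mu_t\|$ and $u=\|u_t\|$. Assume $s\ge1$ and $Nm^2>1$. Using the minimizer for $F_1(V,g)$ as a test vector in $F_N(V,\mu)$ proves (i).

Let $v$ be a least eigenvector of $V+Nm^2gg^\top$, with $\zeta=\ip vg\ge0$. It attains the minimum that defines $f$, so $m^2\zeta^2\le f\le m^2D$. Using $v$ as a test vector at time $t+1$ gives
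\begin{equation}\label{eq:X}
f_{t+1}\le f+X,\qquad X=h+2m\zeta a\xi+a^2\xi^2,\qquad h=\frac{\ip vA^2-\Delta}N,\qquad a=\ip vk .
\end{equation}
By \eqref{eq:lip}, $\Delta\ge D-2u\sqrt D$. Since $|\ip vA|\le\zeta+u$ and $\zeta\le\sqrt D$, we get
\begin{equation}\label{eq:h}
Nh\le\zeta^2-D+4u\sqrt D+u^2,\qquad N|h|\le(\sqrt D+u)^2.
\end{equation}

We next bound $a$. Lemma~\ref{lem:eig} with $W=V$ gives $\lambda\ip v{\Sigma g}\ge\zeta$. Now apply it with $W=V+gg^\top$. A least eigenvector $e$ of this matrix has $\ip eg^2=\lambda(W)-e^\top Ve\le D$, so $0\le\lambda(W)\ip v{W^{-1}g}\le\sqrt D$. As $\Sigma g=(1+g^\top\Sigma g)W^{-1}g$ and $1\le\lambda\le\lambda(W)$, this gives $\lambda\ip v{\Sigma g}\le2\sqrt D$. Therefore
\begin{equation}\label{eq:a}
a=\varrho w,\qquad \varrho=\frac1{\lambda\sqrt{1+q}}\in\Big[\frac1{8s},\frac1s\Big],\qquad w=\lambda\ip v{\Sigma A}\in[\zeta-u,\ 2\sqrt D+u].
\end{equation}
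In particular, $Na^2\le\nu(2\sqrt D+u)^2$.

\emph{Part (ii).} Take $\vartheta=1/(2m\varrho N)\le8Q/(\nu s)$, which is at most $1$ for large $s$. Under the shifted law, the mean of $NX$ is $Nh-\zeta w+Na^2(1+\vartheta^2)$. By \eqref{eq:h} and \eqref{eq:a}, this is at most
\[
-D+5u\sqrt D+u^2+16\nu D+4\nu u^2\le-D/2+27u^2,
\]
where we used $5u\sqrt D\le D/4+25u^2$ and $\nu\le1/64$.

\emph{Part (iii).} Expectations are conditional on $\cF_t$. Let $J=u^2+\delta$, and let $\omega\in(0,1/50]$ be a constant chosen below. By \eqref{eq:X}, $G+X>0$ and it suffices to bound $\E(G+X)^p$. Concavity gives
\begin{equation}\label{eq:jensen}
\E(G+X)^p-G^p\le pG^{p-1}(h+a^2).
\end{equation}
If $J\ge\omega^2D$, then $N(h+a^2)\le C(D+u^2)\le-D+C'J/\omega^2$, and \eqref{eq:jensen} suffices. Otherwise $u\le\omega\sqrt D$, and with $\eta=1-\zeta^2/D\in[0,1]$ we have
\[
Nh\le(5\omega-\eta)D,\qquad Na^2\le9\nu D.
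\]
If $\eta\ge1/2$, then $N(h+a^2)\le-D/4$, and \eqref{eq:jensen} suffices again.

It remains to treat $J<\omega^2D$ and $\eta<1/2$. In this case $w\ge\sqrt D/2$, so $Na^2\ge\nu D/256$. Also $D/(8Q^2)\le G\le(m^2+\omega^2)D$. Together with \eqref{eq:h} and \eqref{eq:a}, these bounds give
\[
m^2\zeta^2/G\ge1-\eta-4Q^2\omega^2,\qquad \E|X/G|^3\le C_Q/s^3.
\]
The fourth derivative of $(1+x)^p$ is negative, so $(1+x)^p\le1+px-\frac12p(1-p)x^2+p|x|^3$ for $x>-1$. Since $\xi$ and $\xi^2$ are uncorrelated, $\E X^2\ge4m^2\zeta^2a^2$. Hence
\begin{align*}
\frac{N\big(\E(G+X)^p-G^p\big)}{pG^{p-1}}
&\le Nh+Na^2\Big(1-2(1-p)\frac{m^2\zeta^2}G\Big)+\frac{C_QD}s\\
&\le D\Big(5\omega-\eta-\frac{(1-2p)\nu}{256}+18\nu\eta+72\nu Q^2\omega^2+\frac{C_Q}s\Big).
\end{align*}
The terms in $\eta$ have a nonpositive sum because $18\nu\le1$. Choosing $\omega$ small and then $s$ large makes the right side at most $-(1-2p)\nu D/512$.
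\end{proof}

\subsection{Stalling}\label{sec:stall}
Call time $t$ \emph{$Q$-slow} if $1/Q\le\|\mu_t\|\le Q$ and $D_t\le Q/\lambda_t$.

\begin{lemma}\label{lem:stall}
For $p\in(0,1/2)$ and $Q\ge1$ there are $\eps,c_*\in(0,1)$ and $s_0$, depending only on $p,Q,d$, with the following property for every policy. Suppose that $t$ is $Q$-slow and $s=\lambda_t\ge s_0$. Let $\eps/s\ge\delta_t\ge\delta_{t+1}\ge\dots>0$ be $\cF_t$-measurable, and set
\[
L_n=\sum_{j=t}^{n-1}\delta_j^{p-1}\big(\|u_j\|^2+\delta_j\big).
\]
Then, given $\cF_t$, with probability at least $c_*$ we have $\lambda_n\le4s$ for every $n\ge t$ such that $L_n\le\eps s^{2-p}$.
\end{lemma}
\begin{proof}
Condition on $\cF_t$ and relabel time so that $t=0$. By continuity from above, it suffices to prove the claim for $n\le M$, with $c_*$ independent of $M$. Let $T_1=\lceil\ell N\rceil$ for a constant $\ell\ge1$ chosen below. Let $T$ be the first $j\ge0$ at which one of the following occurs:
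\begin{center}
(A) $j$ is not regular;\qquad (B) $j\ge T_1$ and $f_j>1/s$;\qquad (C) $j=M$ or $L_{j+1}>\eps s^{2-p}$.
\end{center}
This is a stopping time, since $u_j$ is $\cF_j$-measurable. We have $L_T\le\eps s^{2-p}$, and so $\sum_{j<T}\|u_j\|^2\le\delta_0^{1-p}L_T\le\eps s$.

Define $\tilde\Pp$ by giving $\xi_{j+1}$ the shifted law of Lemma~\ref{lem:step}(ii) for $j<T\wedge T_1$. For large $s$, the squared shifts sum to at most $\Gamma=128\ell Q^2/\nu$. We show that, with $\tilde\Pp$-probability at least $1/2$, neither (A) nor (B) holds at $T$.

\emph{Before $T_1$.} By Lemma~\ref{lem:step}(i), $f_0\le Q^3/s$. Summing part (ii) gives
\begin{equation}\label{eq:first}
\tilde\E\sum_{j<T\wedge T_1}D_j\le2Nf_0+54\eps s\le(1/32+54\eps)s.
\end{equation}
Let $x_j=\tilde\E[f_j;\,T\ge j]$. At regular times $D_j\ge f_j/(4Q^2)$, so for $j<T_1$ part (ii) also gives
\[
x_{j+1}\le\Big(1-\frac1{8Q^2N}\Big)x_j+\frac{27}N\,\tilde\E\big[\|u_j\|^2;\,T>j\big].
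\]
Hence $s\,x_{T_1}\le Q^3\exp(-\ell/(8Q^2))+27\eps/\nu$.

\emph{After $T_1$.} For $T_1\le j<T$ there is no shift, and $\delta_j\le f_j+\delta_j\le2/s$. We sum part (iii) over these times, using $\delta_{j+1}\le\delta_j$, and bound the initial term by Jensen's inequality:
\[
\tilde\E[f_T^p;\,T\ge T_1]+\frac{\kappa_0(s/2)^{1-p}}{s^2}\,\tilde\E\sum_{T_1\le j<T}D_j\le(x_{T_1}+\eps/s)^p+\frac K{s^2}\,\eps s^{2-p}.
\]
Multiplying by $s^p$ gives
\begin{equation}\label{eq:second}
\tilde\Pp(\text{(B) holds at }T)+\frac{\kappa_0}{2s}\,\tilde\E\sum_{T_1\le j<T}D_j\le\chi:=(s\,x_{T_1}+\eps)^p+K\eps.
\end{equation}

\emph{Conclusion.} By \eqref{eq:lip}, $\Delta_j\le2D_j+2\|u_j\|^2$. So \eqref{eq:first} and \eqref{eq:second} give $\tilde\E[\lambda_T-s]\le(1/16+110\eps+4\chi/\kappa_0)s$. Taking $\ell$ large and $\eps$ small makes $\chi$ as small as we wish, uniformly in $s$. We fix them so that $\chi\le1/8$ and $\tilde\Pp(\lambda_T>4s)\le1/8$. Next, \eqref{eq:update}, the first bound in \eqref{eq:basic} and the Cauchy--Schwarz inequality give
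\[
\tilde\E\|\mu_T-\mu_0\|\le(1+\sqrt\Gamma)\sqrt{d/s}.
\]
For large $s$, the norm condition for regularity therefore fails at $T$ with $\tilde\Pp$-probability at most $1/8$.

Thus, with $\tilde\Pp$-probability at least $1/2$, only (C) holds at $T$. On this event, every $n\le M$ with $L_n\le\eps s^{2-p}$ satisfies $n\le T$, and so $\lambda_n\le4s$. By Lemma~\ref{lem:tilt}, the event has $\Pp$-probability at least $c_*=\exp(-\Gamma)/4$.
\end{proof}

\subsection{Finishing the Proof}\label{sec:finish}
Write $U_n=\sum_{t<n}\|u_t\|^2$.

\begin{lemma}\label{lem:slow}
Almost surely on $\{\lambda_n\to\infty,\ U_n=o(\sqrt n)\}$, there is an integer $Q$ for which infinitely many times are $Q$-slow.
\end{lemma}
\begin{proof}
On this event $\|\mu_t\|\to\|\theta\|>0$, so it suffices to exclude $\lambda_tD_t\to\infty$. Suppose that this occurs. By \eqref{eq:lip}, $\Delta_t\ge D_t/2-\|u_t\|^2$. Hence $2\lambda_n(\lambda_n+U_n)\ge\sum_{t<n}\lambda_tD_t$, which implies $\lambda_n/\sqrt n\to\infty$. On the other hand, evaluating $V_n$ on a unit vector orthogonal to $\theta$ gives
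\[
\lambda_n\le\|V_0\|+2U_n+8\|\theta\|^{-2}\sum_{t<n}\|\mu_t-\theta\|^2.
\]
It follows that $Z_n=n^{-1/2}\sum_{1\le t<n}\|\mu_t-\theta\|^2\,\mathbf 1\{\lambda_t\ge\sqrt t\}$ tends to infinity. But $\E Z_n\le2d$ by \eqref{eq:basic}, so this has probability zero by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{The eigenvalue.} If $\gamma\ge-1$, fix a rational $\kappa>(1+\gamma)/3$. For an integer $n_0\ge1$, let $E$ be the event that $\lambda_n\to\infty$ and that, for all $n\ge n_0$,
\[
U_{2n}-U_n\le n_0\,n^\gamma\qquad\text{and, if }\gamma\ge-1,\qquad\lambda_n\ge n^\kappa.
\]
When $\lambda_n\to\infty$ we have $\|\mu_n\|\to\|\theta\|>0$. By \eqref{eq:curv}, spending at rate $\gamma$ then implies the bound on $U_{2n}-U_n$ for large $n_0$. It therefore suffices to prove $\Pp(E)=0$.

For $p\in(0,1/2)$ put $\alpha=1-p(1-\gamma)$. If $\gamma\ge-1$, take $p$ so close to $1/2$ that $0<\alpha<\kappa(2-p)$. This is possible because $(1+\gamma)/2<3\kappa/2$. If $\gamma<-1$, take $p$ so close to $1/2$ that $\alpha<0$.

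Fix $Q$ and a $Q$-slow time $t\ge n_0$. In Lemma~\ref{lem:stall}, take $s=\lambda_t$ and $\delta_j=\min\{\eps/s,\,j^{\gamma-1}\}$. With $j_1=(s/\eps)^{1/(1-\gamma)}$,
\[
L_n\le(s/\eps)^{1-p}\sum_{n_0\le j\le j_1}\|u_j\|^2+\sum_{n_0\le j<n}\Big(j^{(1-\gamma)(1-p)}\|u_j\|^2+j^{-p(1-\gamma)}\Big).
\]
We split both sums into dyadic blocks. On $E$, the first sum is $O(j_1^{\max(\gamma,0)}\log j_1)$, which is $o(s)$ because $\gamma<1/2$. The second is $O(n^\alpha)$ if $\alpha>0$ and $O(1)$ if $\alpha<0$. The implied constants are deterministic and independent of $t$.

If $\gamma\ge-1$, take $n=\lceil(5s)^{1/\kappa}\rceil$. On $E$ we have $n\ge t$, $\lambda_n\ge5s$ and $L_n=o(s^{2-p})$. If $\gamma<-1$, then on $E$ we have $\sup_nL_n=o(s^{2-p})$ and $\lambda_n\to\infty$. In both cases there is a deterministic $s_1\ge s_0$ such that, for $s\ge s_1$, the event $E$ is disjoint from the event of Lemma~\ref{lem:stall}. Thus
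\[
\Pp(E\mid\cF_t)\le1-c_*\qquad\text{whenever $t\ge n_0$ is $Q$-slow and }\lambda_t\ge s_1.
\]
By Lemma~\ref{lem:slow}, almost surely on $E$ this happens infinitely often for some $Q$. L\'evy's zero--one law says that $\Pp(E\mid\cF_t)\to1$ almost surely on $E$. Hence $\Pp(E)=0$.

\emph{The regret.} Exhaust $\R^d\setminus\{0\}$ by compact sets $\Theta$. For positive rationals with $\beta+\kappa<1$, apply Lemma~\ref{lem:forced} with $r=n^\beta$ and $x=(2n)^\kappa$ along powers of two. By the Borel--Cantelli lemma and monotonicity of $\lambda_n$, almost surely, if $R_n\le n^\beta$ eventually then $\lambda_n\ge n^\kappa$ eventually. For $\gamma\ge-1$, a regret exponent below $(2-\gamma)/3$ would thus contradict the eigenvalue bound. For $\gamma<-1$, Lemma~\ref{lem:forced} with $r=\omega n$ gives
\[
\Pp\big(\theta\in\Theta,\ R_n=o(n),\ \sup\nolimits_n\lambda_n\le x\big)\le C\sqrt{x\omega}
\]
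for every $\omega>0$, so this probability is zero.
\end{proof}

\section{SMALL NUDGES ARE AMPLIFIED (PROOF OF THEOREM~\ref{thm:main}(b))}\label{app:upper}
In Algorithm~\ref{alg:nudge} we have $1\le\|g_t+\eps_te\|\le2$. Projection onto the ball is $1$-Lipschitz, so $\|u_t\|\le\eps_t$, and the equality case of \eqref{eq:curv} gives $\pi_{t+1}\le b$. If a symmetric matrix $H$ is a function of $V_t$, then $e$ is an eigenvector of $H$ and $\ip{Hg_t}{He}\ge0$. Hence
\begin{equation}\label{eq:sign}
\|HA_{t+1}\|^2\ge\tfrac14\big(\|Hg_t\|^2+\eps_t^2\|He\|^2\big).
\end{equation}

\begin{lemma}\label{lem:growth}
For every $r>0$ there is $c=c(d,V_0,r)>0$ with the following property. Let $n\ge3$, $0\le t_0<t_0+m\le n$ and $b\in(0,1]$. Suppose that a policy nudges with caps in $[b,1]$ in rounds $t_0+1,\dots,t_0+m$. Then, for all $\|\theta\|\le r$,
\[
\Pp_\theta(\lambda_{t_0+m}\ge x)\ge1-n^{-2},\qquad\text{where } x=\frac{c\min\{(m^2b)^{1/3},\sqrt m\}}{\log^3n}.
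\]
\end{lemma}
\begin{proof}
We first work under $\Pp$ and show that the failure probability is at most $n^{-K}$, for any prescribed $K$. Constants may depend on $d,V_0,K$. By Jensen's inequality, $\E\exp(c\|\mu_t\|^2)\le\E\exp(c\|\theta\|^2)<\infty$ for small $c$. So for $B=C\sqrt{\log n}\ge1$ we have $\max_{t\le n}\|\mu_t\|\le B$, except with probability $n^{-K}/2$. Put $\eps=\sqrt{b/(2B)}$, so that $\eps_t\ge\eps$ whenever $\|\mu_t\|\le B$. With $\sigma_0=\|\Sigma_0\|$, we have $q_t\le\sigma_0$ and
\begin{equation}\label{eq:ell}
\sum_{t<n}q_t\le(1+\sigma_0)\sum_{t<n}\log(1+q_t)=(1+\sigma_0)\log\frac{\det V_n}{\det V_0}\le C\log n.
\end{equation}

\paragraph{The time needed to halve the largest variance.} Fix $\sigma\le\sigma_0$. Let $\tau$ be the first $t\ge t_0$ at which $\|\Sigma_t\|\le\sigma/2$, or $\|\mu_t\|>B$, or $t=t_0+m$. We claim that for any stopping time $\tau_0\ge t_0$, on the event $\{\tau_0<\tau,\ \|\Sigma_{\tau_0}\|\le\sigma\}$,
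\begin{equation}\label{eq:halve}
\E[\tau-\tau_0\mid\cF_{\tau_0}]\le W(\sigma):=C\Big(\frac{\log n}{\sigma^2}+\frac{B^3\sqrt{\log n}}{\eps\,\sigma^{3/2}}\Big).
\end{equation}
Let $\tau_1$ be the first $t\ge\tau_0$ with $t=\tau$ or $q_t\le\sigma^2$. By \eqref{eq:ell}, $\tau_1-\tau_0\le C\sigma^{-2}\log n$. Condition on $\cF_{\tau_1}$ and assume that $\tau_1<\tau$. Then \eqref{eq:sign} gives $\|\Sigma_{\tau_1}^{1/2}\mu_{\tau_1}\|\le2B\sigma$. In the rest of the proof of the claim, sums run over $\tau_1\le t<\tau$.

Let $H_t$ be the positive part of the matrix $\Sigma_t/\sigma-I/4$, so that $\|H_t\|\le1$. Put $y_t=H_t\mu_t$. Then
\[
y_{t+1}=y_t+z_t\xi_{t+1}+w_t,\qquad z_t=H_tk_t,\qquad w_t=(H_{t+1}-H_t)\mu_{t+1}.
\]
We show that $y_t$ has small total displacement, while each step has substantial variance.

By \eqref{eq:basic}, $\sum\|k_t\|^2\le d\sigma$, and so $\E\|\sum z_t\xi_{t+1}\|\le\sqrt{d\sigma}$. By Lemma~\ref{lem:spectral}, \eqref{eq:update} and $\Sigma_t\preceq\Sigma_{\tau_1}$,
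\[
\|w_t\|\le\frac{\|k_t\|\sqrt{q_t}}\sigma\,\|\Sigma_t^{1/2}\mu_{t+1}\|
\le\frac{\|k_t\|\sqrt{q_t}}\sigma\Big(2B\sigma+\sqrt\sigma\max_{\tau_1\le j\le\tau}\|\mu_j-\mu_{\tau_1}\|\Big).
\]
The maximum has mean at most $2\sqrt{d\sigma}$ by Doob's inequality. By \eqref{eq:ell} and the Cauchy--Schwarz inequality, $\sum\|k_t\|\sqrt{q_t}\le C\sqrt{\sigma\log n}$ surely. Therefore
\begin{equation}\label{eq:disp}
\E\|y_\tau-y_{\tau_1}\|+\E\sum\|w_t\|\le CB\sqrt{\sigma\log n}.
\end{equation}

For $\tau_1\le t<\tau$, the matrix $\Sigma_t$ is at least $\sigma/4$ on the range of $H_t$. Also $\|H_te\|\ge1/4$ for a least eigenvector $e$ of $V_t$, and $\|H_tg_t\|\ge\|y_t\|/B$. So \eqref{eq:sign} gives
\begin{equation}\label{eq:var}
\|z_t\|^2\ge\rho\,(\|y_t\|^2+\eps^2),\qquad\text{where }\rho=c\sigma^2/B^2\le1.
\end{equation}
Let $\phi(y)=\sum_{i=1}^d\psi(y_i/\eps)$, where $\psi'=\arctan$. This function is convex and $(2\sqrt d/\eps)$-Lipschitz, and $\nabla^2\phi(y)\succeq I/(\|y\|^2+\eps^2)$. Suppose that $\|z\|^2=\rho(\|y\|^2+\eps^2)$. For $|\xi|\le1$ we then have $\|y+z\xi\|^2+\eps^2\le4(\|y\|^2+\eps^2)$. Taylor's theorem and convexity give
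\[
\phi(y+z\xi)-\phi(y)-\xi\ip{\nabla\phi(y)}z\ge\tfrac18\rho\,\xi^2\,\mathbf 1\{|\xi|\le1\}.
\]
Thus $\E\phi(y+z\xi)\ge\phi(y)+c\rho$ for standard Gaussian $\xi$. Lengthening $z$ preserves this inequality, because $a\mapsto\E\phi(y+az\xi)$ is even and convex. By \eqref{eq:var} it therefore applies to $(y_t,z_t)$. Summing over $t$ yields
\[
c\rho\,\E[\tau-\tau_1]\le\frac{2\sqrt d}\eps\Big(\E\|y_\tau-y_{\tau_1}\|+\E\sum\|w_t\|\Big).
\]
Together with \eqref{eq:disp}, this proves \eqref{eq:halve}.

\paragraph{Iterating.} We may assume $W(\sigma)\ge1$. By \eqref{eq:halve} and Markov's inequality, each successive block of $\lceil2W(\sigma)\rceil$ rounds reaches $\tau$ with conditional probability at least $1/2$. So $\tau-\tau_0\le CW(\sigma)\log n$, except with a probability that is at most any prescribed negative power of $n$.

If $x\le1/\sigma_0$ there is nothing to prove. Otherwise we apply this bound in turn to the $O(\log n)$ levels $\sigma=2^{-j}\sigma_0\ge1/x$. Except with probability $n^{-K}/2$, the total time is at most
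\[
CW(1/x)\log n\le C\big(x^2\log^2n+x^{3/2}b^{-1/2}\log^{13/4}n\big).
\]
This is less than $m$ if the constant in $x$ is small. If also $\max_{t\le n}\|\mu_t\|\le B$, the last level ends with $\|\Sigma_t\|<1/x$. Hence the event $E=\{\lambda_{t_0+m}<x\}$ has $\Pp(E)\le n^{-K}$.

\paragraph{Passing to a fixed parameter.} If $\|\theta'-\theta\|\le n^{-1/2}$, then $\sum_{t\le n}\ip{A_t}{\theta-\theta'}^2\le1$. Lemma~\ref{lem:tilt} gives $\Pp_\theta(E)^2\le3\,\Pp_{\theta'}(E)$. For $\|\theta\|\le r$, these $\theta'$ have prior mass at least $c_rn^{-d/2}$. Averaging over them gives $\Pp_\theta(E)^2\le3n^{d/2-K}/c_r$, which is at most $n^{-4}$ for a suitable $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have already shown that $\pi_t\le b_t$. Since $(n^2b_n)^{1/3}\le\sqrt n$, Lemma~\ref{lem:growth} with $t_0=0$, $m=n$ and $b=b_n$ gives the eigenvalue bound. By the equality case of \eqref{eq:curv} and by \eqref{eq:basic}, the regret in round $t+1$ is at most $C(b_t+\|\mu_t-\theta\|^2)$. It is also at most $2\|\theta\|$. For $t\ge3$, the eigenvalue bound and Lemma~\ref{lem:conf} show that its mean is at most
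\[
C\big(b_t+(t^2b_t)^{-1/3}\log^4t+t^{-2}\big).
\]
The middle term dominates, because $b_t\le t^{-1/2}\le(t^2b_t)^{-1/3}$. Summing over $t$ completes the proof.
\end{proof}

\section{APPLICATIONS: PROOFS OF RESULTS}
\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $\Omega=\{\theta\in\Theta\}$ and $z=\Pp(\Omega)>0$. The prior density is bounded above and below on $\Theta$, so we may replace the integrals by $\E[\,\cdot\,;\Omega]$. Apply Markov's inequality to $R_n$, and use Lemma~\ref{lem:forced} with $r=(n^2/x)^{1/3}$ and with $r$ proportional to $K\sqrt n$. For $0<x\le\sqrt n$ and large $K$, this gives
\begin{equation}\label{eq:tails}
\Pp(\Omega,\ \lambda_n\le x)\le C(x/\sqrt n)^{1/3},\qquad\Pp(\Omega,\ \lambda_n>K\sqrt n)\le C/K.
\end{equation}
In particular, $\lambda_n\to\infty$ and $\mu_n\to\theta$ almost surely on $\Omega$. So $\Omega$ agrees almost surely with $\{\lambda_n\to\infty,\ \lim\mu_n\in\Theta\}\in\cF_\infty$. There are therefore events $\Omega_n\in\cF_n$ with $\Pp(\Omega_n\triangle\Omega)\to0$.

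By \eqref{eq:tails}, we can fix $K\ge1$ so that, for all $n$, the event $G_n=\Omega\cap\{\lambda_n\ge\sqrt n/K,\ \lambda_{2n}\le K\sqrt n\}$ has probability at least $3z/4$. Fix $Q\ge4K^2$ with $2/Q\le\|\theta\|\le Q/2$ on $\Theta$. Take $\eps,c_*$ from Lemma~\ref{lem:stall} with $p=1/4$. Finally, fix an integer $M\ge16K^2$ such that $C(4K/\sqrt M)^{1/3}<c_*z/2$, where $C$ is the constant in \eqref{eq:tails}.

Suppose that $\E[\Pi_{Mn};\Omega]=o(\sqrt n)$ along a subsequence, to which we now restrict. By \eqref{eq:curv} and $\mu_t\to\theta$, the quantity $U=U_{Mn}-U_n$ is $o(\sqrt n)$ in probability on $\Omega$. On $G_n\cap\{U\le\sqrt n\}$, \eqref{eq:lip} gives
\[
\sum_{n\le t<2n}D_t\le2\lambda_{2n}+2U\le4K\sqrt n,
\]
so some $t\in[n,2n)$ has $D_t\le4K/\sqrt n\le Q/\lambda_t$. On $\Omega_n$, let $\tau$ be the first $Q$-slow $t\in[n,2n)$ with $\sqrt n/K\le\lambda_t\le K\sqrt n$. Set $\tau=\infty$ outside $\Omega_n$ or if there is no such time. Then $\Pp(\tau<\infty)\ge z/2$ for large $n$.

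Apply Lemma~\ref{lem:stall} on each event $\{\tau=t\}$, with $\delta_j=\delta/\sqrt n$. Here $\delta\le\eps/K$ is a positive constant with $M\delta^{1/4}\le\eps K^{-7/4}/2$. We have
\[
L_{Mn}\le\delta^{-3/4}n^{3/8}U+M\delta^{1/4}n^{7/8},\qquad \eps\lambda_\tau^{7/4}\ge\eps K^{-7/4}n^{7/8}.
\]
On $\{\tau<\infty\}$, both $\Omega$ and $L_{Mn}\le\eps\lambda_\tau^{7/4}$ therefore hold outside an event of probability $o(1)$. It follows that
\[
\Pp(\Omega,\ \lambda_{Mn}\le4K\sqrt n)\ge c_*z/2-o(1).
\]
This contradicts \eqref{eq:tails} at time $Mn$. Hence $\liminf_n\E[\Pi_{Mn};\Omega]/\sqrt n>0$, and monotonicity of $\Pi_n$ gives the bound at every large time.

If the last assertion failed, Egorov's theorem and inner regularity would give a compact $\Theta\not\ni0$ of positive measure on which both rates are uniform. This contradicts what we have just proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
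As long as all actions lie in $E_j$, the matrix $V_t$ preserves $E_j$, and $\mu_t,g_t\in E_j$. By induction, all actions up to the end of stage $j$ lie in $E_j$. Until then the interaction is an instance of our model in $E_j$, whose parameter is the projection $\theta^{(j)}$ of $\theta$. Each nudge costs at most $b$, so $\Pi_n\le dmb\le2d\,n^{-1/2}\log^{15}n$.

Put $w_j=\theta^{(j)}/\|\theta^{(j)}\|$. The first $m$ actions are $\pm w_1$. For $j\ge2$ we apply Lemmas~\ref{lem:growth} and~\ref{lem:conf} in $E_j$. For large $n$, their conclusions hold for all $j$ with $\Pp_\theta$-probability $1-O(n^{-2})$, uniformly on $\Theta$. Since $(m^2b)^{1/3}\ge\log^5n$, the nudges of stage $j$ raise the minimum eigenvalue on $E_j$ to at least $c\log^2n$. In each of the next $m$ rounds, $\|\mu_t-\theta^{(j)}\|^2\le C/\log n$, and so $\|A_{t+1}-w_j\|^2\le C/\log n$.

In the basis $e_1,\dots,e_d$, the unit vectors $w_j$ form a triangular matrix whose diagonal is bounded away from zero on $\Theta$. For every unit $v$, all $t\ge2dm$ and large $n$, we conclude that
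\[
v^\top V_tv\ge m\sum_{j=1}^d\Big(\tfrac12\ip v{w_j}^2-\frac C{\log n}\Big)\ge c\sqrt n.
\]
The first $2dm$ rounds and the failure event contribute $O(\sqrt n)$ to the expected regret. Every later round is greedy and has regret at most $C\|\mu_t-\theta\|^2$. Lemma~\ref{lem:conf} in $\R^d$ bounds this by $Cn^{-1/2}\log n$, which gives the uniform bound. For the integral, we use instead $\E[\|\mu_t-\theta\|^2;\,\lambda_t\ge c\sqrt n]\le d/(c\sqrt n)$, from \eqref{eq:basic}.
\end{proof}

\section{TECHNICAL LEMMAS}
\begin{lemma}[Least eigenvector after a rank-one update]\label{lem:eig}
Let $W\succ0$ and $M>0$. Let $v$ be a least eigenvector of $W+Mgg^\top$ with $\zeta=\ip vg\ge0$, and let $e$ be a least eigenvector of $W$. Then
\[
\zeta\le\lambda(W)\ip v{W^{-1}g}\le|\ip eg|.
\]
\end{lemma}
\begin{proof}
If $\zeta=0$, then $v$ is an eigenvector of $W$ and the middle term is zero. Suppose that $\zeta>0$. Use an orthonormal eigenbasis of $W$ that starts with $e$, with eigenvalues $w_1\le\dots\le w_d$. By interlacing, $w=\lambda(W+Mgg^\top)\le w_2$. The eigenvector equation gives $(w_j-w)v_j^2=-M\zeta\,v_jg_j$, so $v_jg_j\le0$ for $j\ge2$. The middle term equals $v_1g_1+\sum_{j\ge2}(w_1/w_j)v_jg_j$, which lies between $\sum_jv_jg_j=\zeta$ and $v_1g_1\le|g_1|$.
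\end{proof}

The remaining lemmas are standard. The first is a weighted form of the usual Frobenius estimate for Lipschitz functions of matrices.

\begin{lemma}[Spectral functions]\label{lem:spectral}
If $\Sigma\succ0$, $\Sigma'$ is symmetric and $F:\R\to\R$ is $L$-Lipschitz, then
\[
\|(F(\Sigma')-F(\Sigma))\Sigma^{-1/2}\|_F\le L\,\|(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F.
\]
\end{lemma}
\begin{proof}
Use orthonormal eigenpairs $(\sigma_i',e_i')$ of $\Sigma'$ on the left and $(\sigma_j,e_j)$ of $\Sigma$ on the right. The entries of the two matrices are $(F(\sigma'_i)-F(\sigma_j))\ip{e_i'}{e_j}\sigma_j^{-1/2}$ and $(\sigma'_i-\sigma_j)\ip{e_i'}{e_j}\sigma_j^{-1/2}$.
\end{proof}

\begin{lemma}[Gaussian change of measure]\label{lem:tilt}
Suppose that $\tilde\Pp$ is obtained from $\Pp$ by shifting finitely many successive, conditionally standard Gaussian variables by predictable amounts $\vartheta_j$, where $\sum_j\vartheta_j^2\le\Gamma$ surely. Then $\tilde\Pp(E)^2\le\exp(\Gamma)\,\Pp(E)$ for every event $E$.
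\end{lemma}
\begin{proof}
The square of the density $d\tilde\Pp/d\Pp$ equals $\exp(\sum_j\vartheta_j^2)$ times the density for the shifts $2\vartheta_j$. Its mean is thus at most $\exp(\Gamma)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Confidence bound]\label{lem:conf}
There is $C=C(d,V_0,r)$ such that, for every policy, $\|\theta\|\le r$ and $n\ge3$, with $\Pp_\theta$-probability at least $1-n^{-2}$ we have $\|\mu_t-\theta\|^2\le C\log n/\lambda_t$ for all $t\le n$.
\end{lemma}
\begin{proof}
Let $S_t=\sum_{j\le t}A_j\eta_j$. Theorem~1 of \citet{oful} states that, with probability at least $1-\delta$,
\[
S_t^\top V_t^{-1}S_t\le\log(\det V_t/\det V_0)+2\log(1/\delta)\qquad\text{for all }t.
\]
Take $\delta=n^{-2}$ and use $\mu_t-\theta=V_t^{-1}(S_t-V_0\theta)$.
\end{proof}

\end{document}
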